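# SHARP INAPPROXIMABILITY OF POLARIZED COMMUNITIES UNDER QUASI-ARITHMETIC MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The P-MEAN-2PC problem asks for two opposed communities in a signed graph that maximize an exponential mean, with parameter $p$, of their members' net degree balances. Solving it exactly is known to be **NP**-hard for $p=0$ and $p=-\infty$. We strengthen this to inapproximability for every $p<+\infty$.

For $p\le0$, suppose a bipartite signed graph has a solution with no inconsistent edge in which every member has balance at least $k$. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, no polynomial-time algorithm can always find a solution of value above $C\sqrt{k\log k}$, where $C$ is an absolute constant. We match this bound, up to a constant factor, on all signed graphs without unbalanced triangles. A deterministic version of the reduction excludes every constant approximation ratio unless $\mathbf P=\mathbf{NP}$.

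For every fixed $p>0$, it is **NP**-hard to achieve additive error $(1-\varepsilon)\log|V|/p$. This matches the known upper bound, including its leading constant.

## 1 INTRODUCTION

When a debate divides a social network, usually only some of the users take sides. The 2-POLARIZED-COMMUNITIES (2PC) problem of Bonchi et al. (2019) models this in a signed graph: it selects two opposed groups and leaves the other nodes neutral. Each selected node is scored by its *net degree balance*, the number of its ties that fit the division minus the number that contradict it. The goal is to maximize the average score.

Anonymous (2026) replaced the average by an exponential mean with parameter $p$. The resulting family, P-MEAN-2PC, runs from the minimum score (CORE-2PC) to the maximum score (MAX-2PC). That paper proves **NP**-hardness of the family through the case $p=0$ (its Theorem 1), and of CORE-2PC through a gadget reduction (its Theorem 3). Both theorems concern exact optimization, and neither covers a fixed finite $p\ne0$. They leave open whether a strongly polarized core can be recovered approximately.

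**Contributions.** We obtain the following results.

- For every $p\in[-\infty,0]$, it is **NP**-hard under randomized reductions to distinguish optimum at least $k$ from optimum $O(\sqrt{k\log k})$, even on bipartite graphs (Theorem 1).
- Under deterministic reductions, these problems are **NP**-hard to approximate within a fixed power of the maximum degree, and hence within any constant (Theorem 2).
- For every finite $p>0$, the additive error $\log|V|/p$ achieved by Anonymous (2026) is optimal (Theorem 3). Thus $p=+\infty$ is the only polynomial case unless $\mathbf P=\mathbf{NP}$.
- We give an algorithm that matches Theorem 1 up to a constant factor on every signed graph without unbalanced triangles (Theorem 4).

The paper is theoretical, and all proofs appear in ***Appendix*** A.

## 2 RELATED WORK

**Polarized community detection.** Bonchi et al. (2019) proved that 2PC is **NP**-hard and analyzed spectral algorithms for it. With real edge weights, 2PC is the QP-RATIO problem of Bhaskara et al. (2012), which is the closest earlier work on approximability. They obtain ratio $\tilde O(n^{1/3})$ in general and $\tilde O(n^{1/4})$ on bipartite instances. Assuming $\mathbf P\neq\mathbf{NP}$, they exclude an approximation scheme. To exclude all constant ratios they need an average-case hypothesis on Max $k$-AND or a ratio variant of Unique Games. Theorem 2 needs neither assumption and uses only weights $\pm1$.

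**Gap amplification.** Bhaskara & Vijayaraghavan (2011) amplify the hardness of the $\ell_r$ operator norm by tensor powers. Dinur & Steurer (2014) use expansion to relate a multiplicative norm to the value of a game. We use both ideas. Polarity additionally requires the norm to be witnessed by sign vectors whose supports have the same size on both sides, and our construction provides this. We then sparsify at random, as is common in bounded-degree hardness (Trevisan, 2001), and take a union bound over connected sets, as in Bilu & Linial (2006).

**Rounding.** Our algorithm starts from the semidefinite relaxation of Bhaskara et al. (2012). One of its rounding steps is the clipping method of Charikar & Wirth (2004). Another is related to random local rules for cuts in triangle-free graphs (Shearer, 1992). The smooth windows in the analysis are a form of IMS localization (Simon, 1983). The new step is to show that whenever localization loses much of the objective, the local rule gains an extra factor $\sqrt{\log k}$.

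## 3 PRELIMINARIES

**Signed graphs.** Let $G=(V,E^+,E^-)$ be a simple signed graph with $n$ nodes and signed adjacency matrix $\mathbf A$. A *solution* is a nonzero vector $\mathbf x\in\{-1,0,1\}^V$. Its support $S$ is the set of *selected* nodes, and its signs split $S$ into two communities. An edge $uv$ inside $S$ is *consistent* if $\mathbf A[u,v]x_ux_v=1$, and *inconsistent* otherwise. A triangle is *unbalanced* if the product of its three signs is negative. Degrees and bipartiteness refer to the underlying unsigned graph. Logarithms are natural.

**Net degree balance and its means.** The net degree balance of $u\in S$ is $d^\pm_{\mathbf x}(u)=x_u(\mathbf{Ax})_u$. For real $p\neq0$, the *$p$-polarity* of $\mathbf x$ is
$$E_p(\mathbf x)=\frac1p\log\Big(\frac1{|S|}\sum_{u\in S}e^{p\,d^\pm_{\mathbf x}(u)}\Big).$$
The limits $E_{-\infty}$, $E_0$ and $E_{+\infty}$ are the minimum, average and maximum balance. In particular, $E_0(\mathbf x)=\mathbf x^\top\mathbf{Ax}/\mathbf x^\top\mathbf x$ is the *polarity*. By Jensen's inequality, $E_p(\mathbf x)$ is nondecreasing in $p$.

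## 4 PROBLEM DEFINITION AND COMPLEXITY RESULTS

**Problem 1** (P-MEAN-2PC; Anonymous, 2026). *Fix $p\in[-\infty,+\infty]$. Given a signed graph $G$, find a solution attaining $\mathrm{OPT}_p(G)=\max_{\mathbf x}E_p(\mathbf x)$.*

Our main result covers all $p\le0$ with a single reduction.

**Theorem 1.** *There are absolute constants $C$ and $k_0$ with the following property. For every fixed integer $k\ge k_0$, a randomized polynomial-time reduction maps a 3-SAT formula to a bipartite signed graph $G$ such that, with probability $1-o(1)$:*

1. *if the formula is satisfiable, then $G$ has a solution with no inconsistent edge in which every selected node has net degree balance at least $k$;*
2. *if the formula is unsatisfiable, then every solution has polarity at most $C\sqrt{k\log k}$.*

*In particular, for every $p\in[-\infty,0]$, we have $\mathrm{OPT}_p(G)\ge k$ in the first case and $\mathrm{OPT}_p(G)\le C\sqrt{k\log k}$ in the second.*

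Only the last step of the reduction is random. Omitting that step gives a weaker gap under the assumption $\mathbf P\ne\mathbf{NP}$.

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $\Delta$ and every $p\in[-\infty,\Delta^{-2}]$, it is **NP**-hard to approximate P-MEAN-2PC within a factor $\Delta^c$ on bipartite signed graphs of maximum degree at most $\Delta$. Hence, for every $p\le0$, it is **NP**-hard to approximate within any constant factor.*

For $p>0$, selecting a node of maximum degree together with its neighborhood gives additive error at most $\log|V|/p$ (Anonymous, 2026, Proposition 5). This simple rule is asymptotically the best possible.

**Theorem 3.** *For all fixed real $p>0$ and $\varepsilon\in(0,1)$, it is **NP**-hard to find a solution with*
$$E_p(\mathbf x)\ge\mathrm{OPT}_p(G)-(1-\varepsilon)\frac{\log|V|}{p},$$
*even on bipartite signed graphs.*

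## 5 ALGORITHMS

We now show that the bound in Theorem 1 cannot be lowered for bipartite graphs. The algorithm applies more generally, to every graph whose triangles are all balanced. As in the unsigned setting (see Chekuri & Torres, 2023), peeling turns a large average into a large minimum.

**Lemma 1.** *Let $\mathbf x$ have polarity $\pi>0$. Repeatedly removing a node of current balance below $\pi/2$ ends in a nonempty solution with $E_{-\infty}\ge\pi/2$.*

It therefore suffices to find a solution of large polarity. We use the relaxation
$$\max\ \sum_{u,v}\mathbf A[u,v]X_{uv}\quad\text{subject to}\quad X\succeq0,\quad \operatorname{tr}X=1,\quad |X_{uv}|\le X_{uu}\ \ \forall u,v. \tag{1}$$
For every solution $\mathbf x$, the matrix $\mathbf{xx}^\top/\mathbf x^\top\mathbf x$ is feasible. So in polynomial time we can compute a feasible $X$ of value $\lambda\ge\mathrm{OPT}_0(G)/2$.

**Two rounding procedures.** Each procedure returns a random vector in $\{-1,0,1\}^V$.

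- RESPOND$(L,h)$ gives the nodes of $L$ independent uniform signs. For $v\notin L$, it computes $Y_v=\sum_{u\in L}\mathbf A[u,v]x_u$. It sets $x_v=\operatorname{sign}(Y_v)$ if $|Y_v|\ge h$, and $x_v=0$ otherwise.
- CLIP$(U)$ uses semidefinite programming to maximize $\sum_{u,v\in U}\mathbf A[u,v]\langle z_u,z_v\rangle$, within a factor 2, over vectors of norm at most 1. It draws a uniform sign vector $\omega$ and clips each $g_u=\langle z_u,\omega\rangle$ to a number $\hat g_u\in[-T,T]$, where $T=\lambda^{1/10}$. Then, independently for each $u\in U$, it sets $x_u=\operatorname{sign}(\hat g_u)$ with probability $|\hat g_u|/T$. All other entries are 0.

**Algorithm 1** Level-2PC

*Input:* a signed graph $G$ with at least one edge. *Output:* a solution $\mathbf x$.

1. Take as a first candidate the two endpoints of an edge, signed consistently.
2. Find an induced subgraph of largest minimum degree. By local search, split it in two so that each node has at least half of its neighbors in the subgraph on the other side. Let $L_0$ be the smaller side.
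3. Compute $X$ and $\lambda$ from Eq. 1, and sort the nodes by decreasing $X_{uu}$.
4. For $L=L_0$ and for each nonempty prefix $L$ of this order, run RESPOND$(L,h)$ $n^3$ times for each $h\in\{1,\dots,n\}$.
5. For each interval $U$ of the order, run CLIP$(U)$ $n^3$ times.
6. Take the nonzero candidate of largest polarity, peel it as in Lemma 1, and return the result.

**Theorem 4.** *Let $G$ have no unbalanced triangle, and let $\tau=\mathrm{OPT}_0(G)$. Level-2PC runs in polynomial time and, with probability at least $2/3$, returns a solution with*
$$E_{-\infty}(\mathbf x)\ge c'\sqrt{\tau\log(1+\tau)},$$
*where $c'>0$ is an absolute constant.*

Bipartite graphs have no triangles, and $E_{-\infty}\le E_p\le E_0$ for $p\le0$. Theorems 1 and 4 therefore give the following threshold.

**Corollary 1.** *Fix $p\in[-\infty,0]$ and assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$. On signed graphs with no unbalanced triangle and with $\mathrm{OPT}_p\ge k$, the best value that randomized polynomial time can guarantee is $\Theta(\sqrt{k\log k})$ as $k\to\infty$.*

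By comparison, when *all cycles* are balanced, the cases $p\in\{-\infty,0\}$ can be solved exactly in polynomial time (Anonymous, 2026, Theorem 4).

## 6 CONCLUSION

P-MEAN-2PC is hard to approximate for every $p<+\infty$. For $p>0$, we determined the optimal additive error on arbitrary signed graphs. For $p\le0$, we determined the best guarantee as a function of the optimum, up to a constant factor, on graphs without unbalanced triangles.

Two questions remain open. First, our matching algorithm needs the triangle condition, so arbitrary signed graphs may be even harder than Theorem 1 shows. Second, we do not know whether the sharp gap of Theorem 1 can be obtained by a deterministic reduction.

## A PROOFS

### A.1 Theorems 1 and 2

We first build a matrix with a constant norm gap. We then amplify the gap, which gives Theorem 2, and finally sparsify, which gives Theorem 1.

**Decision problem.** A *constraint graph* over an alphabet $\Sigma$ is a multigraph in which each edge $e=(e_1,e_2)$ carries a relation $R_e\subseteq\Sigma^2$. A labeling $\sigma$ *satisfies* $e$ if $(\sigma(e_1),\sigma(e_2))\in R_e$.

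We use the PCP theorem together with the preprocessing lemma of Dinur (2007). They give a polynomial-time reduction from 3-SAT to constraint graphs over a fixed alphabet that are regular of fixed degree and have spectral gap bounded below by a positive constant. A satisfiable formula yields a satisfiable graph. For an unsatisfiable formula, every labeling violates at least a fixed positive fraction of the edges.

We make the graph bipartite by passing to its bipartite double cover and joining the two copies of each vertex by an equality constraint. Each eigenvalue $\mu$ becomes $\pm(\mu+1)$, so a constant gap remains below the top eigenvalue. Satisfiability is preserved. So is a constant violated fraction: if the two copies of $j$ vertices get different labels, then $j$ equality constraints fail, and all but $O(j)$ of the violations of the labeling on the first copy persist. Finally, we pad $\Sigma$ with labels that satisfy nothing, so that it becomes a vector space over $\mathbb F_2$.

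Thus there are absolute constants $d$, $q=|\Sigma|$, $C_0$ and $\varepsilon_0\in(0,1)$ for which we have a $d$-regular bipartite constraint graph $H=(W,E_H)$ with
$$\operatorname{Var}_w f(w)\le C_0\,\mathbb E_e\big(f(e_1)-f(e_2)\big)^2\qquad\text{for all }f:W\to\mathbb R. \tag{2}$$
Here $w$ and $e$ are uniform. In the YES case, some labeling satisfies all edges. In the NO case, every labeling violates at least an $\varepsilon_0$ fraction.

**Construction.** Write $\chi_z(b)=(-1)^{\langle z,b\rangle}$ for $z,b\in\Sigma$. Define a matrix $B$ as follows.

- There are $d$ columns for each pair $(w,z)\in W\times\Sigma$.
- There are $2q$ rows for each pair $(e,a)$ with $e\in E_H$ and $a=(a_1,a_2)\in R_e$.
- The entry in a row of type $(e,a)$ and a column of type $(w,z)$ is $\chi_z(a_i)$ if $w=e_i$, and 0 if $w$ is not an endpoint of $e$.

Put $K_0=2dq$ and $N_0=dq|W|=2q|E_H|$. Each row has exactly $K_0$ nonzero entries, and each column has at most $q^2K_0$.

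A *$K$-block* is a nonempty submatrix that, after negating some rows and columns, is a $0/1$ matrix with exactly $K$ ones in each row and each column. Such a submatrix is necessarily square. We write $\|B\|_r=\max_{y\ne0}\|By\|_r/\|y\|_r$.

**Lemma 2.** *There are absolute constants $r\ge2$ and $\theta\in(0,1)$ such that $B$ has a $K_0$-block in the YES case, and $\|B\|_r\le\theta K_0$ in the NO case.*

*Proof.* Suppose $\sigma$ satisfies all edges. Keep the rows of type $(e,(\sigma(e_1),\sigma(e_2)))$ and all columns. Multiply each column of type $(w,z)$ by $\chi_z(\sigma(w))$. Every nonzero entry becomes 1. Each row has $K_0$ ones, and each column has $d\cdot2q=K_0$.

Now consider the NO case, and fix a real vector $y$. Let $\xi(w,z)$ be its average over the columns of type $(w,z)$. Define
$$h(w,b)=\mathbb E_z\,\xi(w,z)\chi_z(b),\qquad m(w)=\Big(\sum_bh(w,b)^2\Big)^{1/2},\qquad f(w)=m(w)^{r/2}.$$
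By Parseval's identity, $m(w)^2=\mathbb E_z\,\xi(w,z)^2$. Jensen's inequality and the definition of $B$ give, respectively,
$$\|y\|_r^r\ge N_0\,\mathbb Ef^2,\qquad \|By\|_r^r=N_0K_0^r\,Q, \tag{3}$$
where
$$Q=\mathbb E_e\sum_{a\in R_e}\Big|\frac{h(e_1,a_1)+h(e_2,a_2)}2\Big|^r.$$
If $f=0$, then $By=0$. Otherwise, rescale $y$ so that $\mathbb Ef^2=1$.

Let $\sigma(w)$ maximize $|h(w,\cdot)|$, and put $g_e=(f(e_1)+f(e_2))/2$. The term $a=(\sigma(e_1),\sigma(e_2))$ occurs in $Q$ only if $\sigma$ satisfies $e$. By convexity of $s\mapsto s^{r/2}$, this term is at most $g_e^2$.

Every label $b\ne\sigma(w)$ has $|h(w,b)|\le m(w)/\sqrt2$. Since $(1+2^{-1/2})/2<0.9$, every other term is at most $0.9^r(f(e_1)^2+f(e_2)^2)$. Hence
$$Q\le1-\delta+2q^2\,0.9^r,\qquad\text{where }\ \delta=1-\mathbb E_e\big[g_e^2\,\mathbf 1\{e\text{ satisfied}\}\big].$$

We bound $\delta$ from below, independently of $r$. Since $H$ is regular,
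$$\delta=\mathbb E_e\big[g_e^2\,\mathbf 1\{e\text{ violated}\}\big]+\tfrac14\,\mathbb E_e\big(f(e_1)-f(e_2)\big)^2 .$$
So Eq. 2 gives $\operatorname{Var}f\le4C_0\delta$. Let $\mu=\mathbb Ef$, and note that $\mathbb E_e(g_e-\mu)^2\le\operatorname{Var}f$. Applying $\mu^2\le2g_e^2+2(g_e-\mu)^2$ on the violated edges yields $\varepsilon_0\mu^2\le2\delta+2\operatorname{Var}f$. Therefore
$$1=\mu^2+\operatorname{Var}f\le(2+12C_0)\,\delta/\varepsilon_0 .$$

Thus $\delta\ge\gamma:=\varepsilon_0/(2+12C_0)$. Choose $r\ge2$ with $2q^2\,0.9^r\le\gamma/2$. Then $Q\le1-\gamma/2$, and Eq. 3 proves the claim with $\theta=(1-\gamma/2)^{1/r}$. □

For positive integers $t$ and $M$, let $G_{t,M}$ be the bipartite signed graph with biadjacency matrix $B^{\otimes t}\otimes J_M$, where $J_M$ is the $M\times M$ all-ones matrix. Put $K=K_0^tM$. Every row node has degree $K$, and every node has degree at most $q^{2t}K$.

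**Lemma 3.** *In the YES case, $G_{t,M}$ has a solution whose support induces a $K$-regular graph with only consistent edges. In the NO case, every solution has polarity at most $2\theta^tK$.*

*Proof.* The tensor product of a $K'$-block and a $K''$-block is a $K'K''$-block, and $J_M$ is an $M$-block. So the YES case has a $K$-block. Its row and column signs form the required solution.

For any matrices $P,P'$, we have $P\otimes P'=(P\otimes I)(I\otimes P')$. Up to reordering, the two factors are direct sums of copies of $P$ and of $P'$. Hence $\|P\otimes P'\|_r\le\|P\|_r\|P'\|_r$. Since $\|J_M\|_r=M$, the biadjacency matrix has norm at most $\theta^tK$ in the NO case. If $\mathbf x$ selects $s_1$ rows and $s_2$ columns, Hölder's inequality gives
$$\mathbf x^\top\mathbf{Ax}\le2\theta^tK\,s_1^{1-1/r}s_2^{1/r}\le2\theta^tK(s_1+s_2).\qquad\square$$

**Proof of Theorem 2.** Output $G_{t,1}$, where $t$ is the largest integer with $(q^2K_0)^t\le\Delta$. In the YES case, $\mathrm{OPT}_p\ge K=K_0^t$.

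All balances lie in $[-\Delta,\Delta]$, so Hoeffding's lemma gives $E_p\le E_0+p\Delta^2/2$ for $p>0$. Thus, in the NO case, $\mathrm{OPT}_p\le2\theta^tK+1/2$ for every $p\le\Delta^{-2}$. The ratio between the two cases is at least $(2\theta^t+K_0^{-t})^{-1}$. This is $\Delta^{\Omega(1)}$ because $t=\Theta(\log\Delta)$. □

**Proof of Theorem 1.** Let $t$ be the least integer with $\theta^t\le1/k$. Then $q^{2t}\le k^{c_1}$ for an absolute constant $c_1$. Let $n_t$ be the number of nodes of $G_{t,1}$, and set
$$M=16k^2n_t,\qquad N=n_tM,\qquad\rho=\frac{4k}K\le\frac{4k}M=N^{-1/2}.$$
The output $G$ has the $N$ nodes of $G_{t,M}$ and keeps each edge independently with probability $\rho$. For fixed $k$, this takes polynomial time.

*YES case.* The solution of Lemma 3 has $\nu\ge M$ nodes on each side and $\nu K$ edges. The expected number of these edges that survive is $4k\nu$. By Chebyshev's inequality, at least $2k\nu$ survive with probability at least $1-1/(k\nu)$. There are then at least $k$ edges per node, so repeatedly deleting nodes of degree below $k$ leaves a nonempty induced subgraph. All of its edges are consistent.

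*NO case.* Put $\beta=\sqrt{10(c_1+2)\,k\log k}$. Choose $k_0$ so that $\beta\le3k$ and $k\ge32e^2$ for all $k\ge k_0$. We show that, with probability $1-o(1)$, no solution has polarity above $2\beta+12$.

Polarity is a weighted average over the connected components of the support. So it suffices to consider solutions whose support is connected in $G$. Let $s$ be the size of the support.

First suppose $s\le\log N$. Polarity above 6 requires more than $3s$ edges inside the support. The probability that such a node set exists is at most
$$\sum_{s\le\log N}N^s(s^2\rho)^{3s}\le\sum_{s\ge1}\big(N^{-1/2}\log^6N\big)^s=o(1).$$

Now suppose $s>\log N$. Fix an $s$-node tree $\mathcal T$ in $G_{t,M}$, and a solution $\mathbf x$ whose support is the node set of $\mathcal T$. Let $Z$ be the sum of $\mathbf A[u,v]x_ux_v$ over the surviving edges inside the support that do not belong to $\mathcal T$. Then $Z$ is independent of whether $\mathcal T$ survives.

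By Lemma 3,
$$\mathbb EZ\le\rho(\theta^tKs+s)\le5s.$$
Each edge has a row endpoint, and row nodes have degree $K$. Hence $\operatorname{Var}Z\le\rho Ks=4ks$. Bernstein's inequality now gives
$$\Pr[Z>(\beta+5)s]\le\exp\Big(-\frac{\beta^2s^2}{8ks+2\beta s/3}\Big)\le k^{-(c_1+2)s}.$$
The polarity of $\mathbf x$ in $G$ is at most $2(Z+s)/s$. It can therefore exceed $2\beta+12$ only if $Z>(\beta+5)s$.

There are at most $4^{s-1}$ rooted plane trees on $s$ nodes, and each has at most $N(q^{2t}K)^{s-1}$ embeddings in $G_{t,M}$. An embedded tree survives with probability $\rho^{s-1}$ and admits $2^s$ sign patterns. Every connected support contains a surviving spanning tree. So the probability that some connected solution of size $s$ has polarity above $2\beta+12$ is at most
$$N\big(16k^{1+c_1}\big)^s\,2^s\,k^{-(c_1+2)s}=N(32/k)^s\le Ne^{-2s}.$$
The sum over $s>\log N$ is $O(1/N)$. Since $2\beta+12=O(\sqrt{k\log k})$, the theorem follows. □

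### A.2 Theorem 3

For every $\eta>0$, it is **NP**-hard to approximate the maximum independent set of an $m$-vertex graph within a factor $m^{1-\eta}$ (Zuckerman, 2007). Let $H$ be an instance, with $m$ large and independence number $\alpha$.

**Construction.** Choose a positive integer $b=O(\log m)$ with $b\ge2\log m/p$. For each vertex $v$ of $H$, create a *hub* $v$ and a set $B_v$ of $b$ nodes. Also create an ordered set $Z$ of $bm$ nodes. Join hub $v$:

- positively to all of $B_v$;
- negatively to all of $B_u$, for each neighbor $u$ of $v$ in $H$;
- positively to the first $b(m-\deg_Hv)\ge b$ nodes of $Z$.

This graph $G$ is bipartite and has $n=m+2bm=O(m\log m)$ nodes. Every hub has degree $\Delta=b(m+1)$. Every other node has degree at most $m\le\Delta-b/2$.

*Proof of Theorem 3.* Let $I$ be a maximum independent set. Give sign $+1$ to the hubs in $I$, to $Z$, and to the sets $B_v$ with $v\in I$. Give sign $-1$ to the other sets $B_v$, and leave the other hubs neutral. Every hub in $I$ has balance $\Delta$, so
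$$e^{p(\mathrm{OPT}_p(G)-\Delta)}\ge\alpha/n. \tag{4}$$

Conversely, take any solution $\mathbf x$. Call a selected node *heavy* if its balance exceeds $\Delta-b/2$. A heavy node must be a hub, and fewer than $b/2$ of its neighbors are neutral or joined to it inconsistently.

Let $u$ and $v$ be distinct heavy hubs. Some node among the first $b$ nodes of $Z$ is joined consistently to both, so $x_u=x_v$. If $uv$ were an edge of $H$, some node of $B_v$ would also be joined consistently to both. Its edge to $v$ is positive and its edge to $u$ is negative, which would force $x_u=-x_v$. Hence the heavy hubs form an independent set of $H$. Let $j$ be their number.

If $j\ge1$, then $|S|>\Delta-b/2\ge m$. So, for every value of $j$,
$$e^{p(E_p(\mathbf x)-\Delta)}\le\frac jm+e^{-pb/2}\le\frac{j+1}m. \tag{5}$$

Suppose $\mathbf x$ meets the guarantee in the theorem. Eqs. 4 and 5 give $j+1\ge\alpha m/n^{2-\varepsilon}$. Taking the heavy hubs, or any single vertex if $j=0$, gives an independent set of size at least
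$$\frac{\alpha m}{2n^{2-\varepsilon}}\ge\frac{\alpha}{m^{1-\varepsilon/2}}$$
for large $m$. Finding such a set is **NP**-hard. □

### A.3 Lemma 1 and Theorem 4

**Proof of Lemma 1.** The quantity $\mathbf x^\top\mathbf{Ax}-\pi\,\mathbf x^\top\mathbf x$ is initially 0. Removing $u$ changes it by $\pi-2d^\pm_{\mathbf x}(u)>0$. It is therefore positive after every removal, so the vector never becomes zero. □

**Lemma 4.** *Let $G$ have no unbalanced triangle. Let $L\ne\emptyset$, $b\ge0$ and $m\ge1+b$. Suppose at least $e^b|L|$ nodes outside $L$ each have at least $m$ neighbors in $L$. Then, for $h=\lceil\sqrt{m(1+b)/32}\,\rceil$, the output of RESPOND$(L,h)$ satisfies*
$$\mathbb E\Big[\mathbf x^\top\mathbf{Ax}-\frac h{22}\,\mathbf x^\top\mathbf x\Big]\ge e^{-3}.$$

*Proof.* Let $v\notin L$ have at least $m$ neighbors in $L$. Put $j=1+\lfloor b/3\rfloor$, so that $(1+b)/4\le j\le m$. Split these neighbors into $j$ groups, each of size at least $m/(2j)$.

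A sum of $a$ independent uniform signs has second moment $a$ and fourth moment at most $3a^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt a/2$ with probability at least $3/32>e^{-3}$. This happens in all $j$ groups with probability at least $e^{-3-b}$. In that case
$$Y_v\ge\sqrt{mj/8}\ge\sqrt{m(1+b)/32},$$
and so $Y_v\ge h$ by integrality.

Let $\mu$ be the expected number of selected nodes outside $L$. We have shown that $\mu\ge e^{-3}|L|$. Hence $\mathbb E\,\mathbf x^\top\mathbf x=|L|+\mu\le22\mu$.

We now bound $\mathbb E\,\mathbf x^\top\mathbf{Ax}$. Edges inside $L$ contribute 0. Edges leaving $L$ contribute $2\,\mathbb E\sum_{v\notin L}x_vY_v\ge2h\mu$.

It remains to consider an edge $vv'$ with both ends outside $L$. Write $x_v=\psi(Y_v)$, where $\psi$ is odd and nondecreasing. Then $\mathbf A[v,v']x_{v'}=\psi(\mathbf A[v,v']Y_{v'})$. For each $u\in L$, the coefficients of $x_u$ in $Y_v$ and in $\mathbf A[v,v']Y_{v'}$ have product
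$$\mathbf A[u,v]\,\mathbf A[v,v']\,\mathbf A[u,v']\ge0,$$
because no triangle is unbalanced. After negating some of the independent signs, both $x_v$ and $\mathbf A[v,v']x_{v'}$ are therefore nondecreasing functions of those signs, and both have mean zero. Nondecreasing functions of independent variables are nonnegatively correlated (Harris, 1960). So this edge contributes at least 0.

The expectation in the lemma is thus at least $2h\mu-h\mu\ge e^{-3}$. □

**Proof of Theorem 4.** The algorithm makes polynomially many calls, each taking polynomial time. Recall that $\lambda\ge\tau/2$. If $\lambda$ is below an absolute constant, the candidate of Step 1 suffices. So assume that $\lambda$ is large, and hence so is $n\ge\lambda$.

By Lemma 1, it is enough to find a candidate of polarity $\Omega(\sqrt{\lambda\log\lambda})$. We will exhibit a call and a number $\pi=\Omega(\sqrt{\lambda\log\lambda})$ such that
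$$\mathbb E\big[\mathbf x^\top\mathbf{Ax}-\pi\,\mathbf x^\top\mathbf x\big]\ge e^{-3}. \tag{6}$$
The quantity in brackets never exceeds $n^2$, so it is positive with probability at least $e^{-3}/n^2$. With probability at least $2/3$, one of the $n^3$ repetitions then returns a nonzero vector of polarity above $\pi$.

Set
$$\ell=\frac{\log\lambda}{20},\qquad D=\frac{\lambda\ell}{144}.$$

*Case 1: some subgraph has minimum degree at least $D$.* Lemma 4 applies to $L_0$ with $m=D/2$ and $b=0$. It gives Eq. 6 with $\pi=\Omega(\sqrt D)$.

From now on, assume there is no such subgraph. Then
$$\text{every nonempty node set }U\text{ spans fewer than }D|U|\text{ edges}. \tag{7}$$
Write $X_{uv}=\langle w_u,w_v\rangle$ and $y_u=X_{uu}$. Nodes with $y_u=0$ contribute nothing to Eq. 1, and we omit them from the sums below. Define the *level* $a_u=\log y_u$ and the quantity
$$\Lambda=\sum_{\text{edges }uv}\min(y_u,y_v)\,\min\Big(1,\frac{(a_u-a_v)^2}{\ell^2}\Big).$$

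*Case 2: $\Lambda\le\lambda/6$.* We show that some window of levels carries a large value. Let $\phi(s)=\max(0,1-|s|/\ell)$. Then $\int\phi^2=2\ell/3$ and $\int(\phi')^2=2/\ell$. For any real $\delta$,
$$\frac{2\ell}3-\int\phi(s)\phi(s+\delta)\,ds=\frac12\int\big(\phi(s+\delta)-\phi(s)\big)^2ds .$$
The left side is at most $2\ell/3$. The right side is nonnegative and, by Cauchy–Schwarz, at most $\delta^2/\ell$. So both sides lie between $0$ and $\ell\min(1,\delta^2/\ell^2)$. Since $|X_{uv}|\le\min(y_u,y_v)$, we obtain
$$\int\sum_{u,v}\mathbf A[u,v]X_{uv}\,\phi(a_u-s)\phi(a_v-s)\,ds\ \ge\ \frac{2\ell\lambda}3-2\ell\Lambda\ \ge\ \frac{\ell\lambda}3. \tag{8}$$

Let $U_s=\{u:|a_u-s|<\ell\}$, which is an interval of the order in Step 3. The vectors
$$z^s_u=e^{-(s+\ell)/2}\phi(a_u-s)\,w_u$$
have norm at most 1 and vanish outside $U_s$. Put $\mathrm{val}(s)=\sum_{u,v}\mathbf A[u,v]\langle z^s_u,z^s_v\rangle$. Eq. 8 says that $\int e^{s+\ell}\,\mathrm{val}(s)\,ds\ge\ell\lambda/3$. On the other hand,
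$$\int e^{s+\ell}|U_s|\,ds\le\sum_ue^{a_u+2\ell}=\lambda^{1/10}.$$
Hence some nonempty $U=U_s$ has $\mathrm{val}(s)\ge\alpha|U|$, where $\alpha=\ell\lambda^{9/10}/3$. The vectors $z_u$ computed by CLIP$(U)$ then have value at least $\alpha|U|/2$.

In that call, $\mathbb E\,g_ug_v=\langle z_u,z_v\rangle$, $\mathbb Eg_u^2\le1$ and $\mathbb Eg_u^4\le3$. Also $|g_u-\hat g_u|\le g_u^2/T$. By Cauchy–Schwarz,
$$|\mathbb E\,g_ug_v-\mathbb E\,\hat g_u\hat g_v|\le2\sqrt3/T<4/T.$$
By Eq. 7, clipping changes the total value by at most $8D|U|/T=\alpha|U|/6$. Since $\mathbf A$ has zero diagonal,
$$\mathbb E\,\mathbf x^\top\mathbf{Ax}=\frac1{T^2}\sum_{u,v\in U}\mathbf A[u,v]\,\mathbb E\,\hat g_u\hat g_v\ge\frac{\alpha|U|}{3T^2}=\frac{\ell\lambda^{7/10}}9|U|.$$
As $\mathbf x^\top\mathbf x\le|U|$, Eq. 6 holds with $\pi=\ell\lambda^{7/10}/18$, which is more than required.

*Case 3: $\Lambda>\lambda/6$.* We find a prefix to which Lemma 4 applies. Let $F(t)$ be the sum of $\min(y_u,y_v)$ over the edges with $|a_u-a_v|\ge t$. Then
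$$\Lambda=\int_0^\ell\frac{2t}{\ell^2}F(t)\,dt.$$
So some $t\in(0,\ell]$ satisfies
$$tF(t)\ge\lambda\ell/12=12D. \tag{9}$$
Fix this $t$ and write $F=F(t)$. Note that $F\ge\lambda/12$.

For $\eta>0$, let $R_\eta=\{u:y_u\ge\eta\}$ and $L_\eta=\{u:y_u\ge e^t\eta\}$. Let $P(L,R)$ denote the number of adjacent ordered pairs in $L\times R$. An edge with $y_u\ge e^ty_v$ is counted in $P(L_\eta,R_\eta)$ for every $\eta\le y_v$. Therefore
$$\int_0^\infty P(L_\eta,R_\eta)\,d\eta\ge F,\qquad\int_0^\infty\big(|R_\eta|+e^t|L_\eta|\big)\,d\eta=2 .$$
Consequently, for some $\eta$, the sets $L=L_\eta$ and $R=R_\eta$ are nonempty and satisfy
$$P(L,R)\ge\frac F2\big(|R|+e^t|L|\big).$$

Let $R'$ consist of the nodes of $R$ with at least $F/4$ neighbors in $L$. The other nodes of $R$ account for at most $F|R|/4$ pairs, so $P(L,R')\ge Fe^t|L|/2$. Hence $L\cup R'$ spans at least $Fe^t|L|/4$ edges.

Suppose $|R'|\le2e^{t/2}|L|$. Then $|L\cup R'|\le3e^{t/2}|L|$, and by Eq. 9 the number of edges per node of $L\cup R'$ is at least
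$$Fe^{t/2}/12\ge Ft/12\ge D.$$
This contradicts Eq. 7. So $|R'|>2e^{t/2}|L|$, and therefore $|R'\setminus L|\ge e^{t/2}|L|$.

The set $L$ is a prefix of the order in Step 3. Apply Lemma 4 with $m=F/4$ and $b=t/2$. The condition $m\ge1+b$ holds for large $\lambda$, because $m\ge\lambda/48$ and $b\le\ell/2$. Eq. 9 gives $m(1+b)\ge Ft/8\ge D$. Hence Eq. 6 holds with $\pi=\Omega(\sqrt D)=\Omega(\sqrt{\lambda\log\lambda})$. □
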